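\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\erf}{erf}

\title{On the Stability of Stochastic Gradient Descent\\ with Momentum: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

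\begin{document}
\maketitle

\begin{abstract}
Ramezani-Kebrya, Antonakopoulos, Cevher, Khisti, and Liang proved that stochastic gradient descent with early momentum (SGDEM) is uniformly stable on smooth Lipschitz losses, and therefore generalizes after multiple epochs. We give a short proof of their theorem, with the same constants and the same range of parameters. We switch off the example on which two datasets differ, and then switch it back on one iteration at a time. This bounds the stability gap by a single sum, valid for all step-size and momentum schedules, with or without projection. The theorem follows by comparing the sum with an integral. The burn-in lemma, the conditional second-order recursion, and the auxiliary sequence of the original proof are not needed. Without projection, a small change in the argument removes the exponential dependence on the length of the momentum phase. In particular, with step-size $\alpha_0/t$, any fixed momentum below one can be kept on throughout multiple epochs.
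\end{abstract}

\noindent\textbf{Keywords:} uniform stability, heavy-ball momentum, hybrid argument, nonconvex loss

\section{Introduction}

Neural networks are commonly trained by stochastic gradient descent (SGD) combined with the heavy-ball momentum of \citet{Polyak}; see \citet{Sutskever}. Training usually passes over the data many times, so one has to explain why the resulting model performs well on new examples. Uniform stability \citep{Bousquet} provides one explanation: an algorithm that depends little on each training example cannot overfit by much. \citet{Hardt} established this property for SGD without momentum.

\citet{RK} extended the nonconvex result of \citet{Hardt} to SGD with early momentum (SGDEM), which uses momentum during the first $t_d$ iterations only. Their main theorem, restated as Theorem~\ref{thm:main} below, is an explicit stability bound for this method. Its proof follows the distance between the runs on two neighboring datasets. A burn-in lemma adapted from \citet{Hardt} allows one to condition on the runs being equal at a time $\tilde t$. A case analysis then gives an inhomogeneous second-order recursion for the conditional expected distance. This recursion is dominated by a monotone auxiliary sequence, reduced to first order, and unrolled.

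In this work, we compare runs that differ in \emph{one update}. Two such runs are separated once and then pass through the same Lipschitz maps, so their final distance is bounded by a product of Lipschitz constants. Adding up the effects of the individual updates proves the theorem.

\subsection{Main Contributions}

In Section~\ref{sec:general}, we bound the stability of SGD with arbitrary step-sizes and momenta by one sum (Theorem~\ref{thm:sum}). In Section~\ref{sec:sgdem}, we estimate this sum and obtain the main theorem of \citet{RK} (Theorem~\ref{thm:main}). These two short proofs form the whole argument, and they use no earlier stability result. The same sum gives the companion bound of that paper for step-sizes $\alpha_0/t^q$ (Theorem~\ref{thm:q}).

The rest of the paper is supplementary. In Section~\ref{sec:sgdm}, we show that the unprojected method satisfies the bound for plain SGD with enlarged step-sizes, which gives a guarantee for multiple epochs even if momentum is never turned off. In Section~\ref{sec:sc}, we shorten the proof of the strongly convex bound of \citet{RK} and improve its constant. Appendix~\ref{app:cyclic} treats sampling by a random permutation.

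\subsection{Related Work}

The closest work is \citet{RK}, and we know of no other proof of its main theorem. The expansion factor in Theorem~\ref{thm:sum} and the elementary integrals in Section~\ref{sec:sgdem} already appear there. Our contribution is the argument that leads to them.

\citet{Yan} bound the expected distance between two runs of a momentum method by a weighted sum of all earlier distances. They allow nonconvex losses, but assume a constant step-size, momentum below one, and no projection. Their interpretation of momentum through effective step-sizes underlies Section~\ref{sec:sgdm}. For convex losses, \citet{Chen} analyze momentum on quadratics, and \citet{Attia} show that Nesterov's method can be exponentially unstable. Recently, \citet{Lei} proved on-average stability for smooth convex losses and every momentum in $[0,1)$, without a Lipschitz assumption. These results do not contain Theorem~\ref{thm:main}.

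Changing one step at a time is a classical device. It is the replacement method of \citet{Lindeberg}, the hybrid argument of cryptography, and ``Lady Windermere's fan'' in numerical analysis \citep{Hairer}. It also underlies perturbation bounds for Markov chains \citep{Rudolf}, which \citet{Zhu} apply to the stability of geometrically ergodic SGD. \citet{London} studies the effect of changing one sampled index. Comparing two datasets by deleting the example on which they differ goes back to \citet{Bousquet}, and SGD with the gradient of one example omitted is the counterfactual SGD that \citet{Hara} use to estimate influence. Our proof combines this deletion with the replacement method.

\medskip
\noindent\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\ind(\cdot)$ is an indicator, and $x_+=\max\{x,0\}$. An empty product equals one.

\section{Problem and Assumptions}

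A dataset $\Sc=(\z_1,\ldots,\z_n)$ consists of $n\geq2$ examples. Parameters lie in a closed convex set $\Omega\subseteq\R^d$, and $\ell(\w;\z)$ is the loss of the parameter $\w$ on the example $\z$. For a data distribution $D$, the true and empirical risks are $R(\w)=\E_{\z\sim D}[\ell(\w;\z)]$ and $R_\Sc(\w)=\frac1n\sum_{i=1}^n\ell(\w;\z_i)$.

\subsection{Generalization Error and Stability}

\begin{definition}
The uniform stability of a randomized algorithm $A$ is
\[
\epsilon_s=\sup_{\Sc,\Sc',\z}\E_A\big[\ell(A(\Sc);\z)-\ell(A(\Sc');\z)\big],
\]
where $\Sc$ and $\Sc'$ range over datasets that agree outside one position.
\end{definition}

For $\Sc\sim D^n$, the generalization error $\E_{\Sc,A}[R(A(\Sc))-R_\Sc(A(\Sc))]$ is at most $\epsilon_s$ \citep[Theorem~2.2]{Hardt}. Each of our stability bounds is therefore also a generalization bound.

\subsection{SGDM and SGDEM}

Fix a starting point $\w_{-1}=\w_0\in\Omega$, step-sizes $\alpha_t\geq0$, and momenta $\mu_t\geq0$, none of which depend on the data. Let $i_1,\ldots,i_T$ be independent and uniform on $\{1,\ldots,n\}$. For $t=1,\ldots,T$, step $t$ computes
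\begin{equation}\label{eq:update}
\w_t=\mathbf{P}\big(\w_{t-1}+\mu_t(\w_{t-1}-\w_{t-2})-\alpha_t\nabla\ell(\w_{t-1};\z_{i_t})\big),
\end{equation}
and the output is $\w_T$. Here $\mathbf{P}$ is the Euclidean projection onto $\Omega$, which is $1$-Lipschitz. The unprojected method is the case $\Omega=\R^d$.

SGDEM is the schedule $\mu_t=\mu_d\ind(t\leq t_d)$, where $\mu_d\in(0,1]$ and $t_d\in\{1,\ldots,T\}$. Taking $t_d=T$ gives standard SGD with momentum (SGDM).

\subsection{Assumptions on Loss Function}

\begin{assumption}[Smooth Lipschitz loss]\label{as:smooth}
There are $L,\beta>0$ such that, for all $\z$ and all $\w,\w'\in\Omega$,
\[
\|\nabla\ell(\w;\z)\|\leq L
\qquad\text{and}\qquad
\|\nabla\ell(\w;\z)-\nabla\ell(\w';\z)\|\leq\beta\|\w-\w'\|.
\]
The loss is nonnegative, and we write $M=\sup_{\w,\z}\ell(\w;\z)$.
\end{assumption}

This is the setting of \citet{RK}, who also use $L$-Lipschitzness as a bound on the gradient. Nonnegativity is implicit there, as a hypothesis of the burn-in lemma. Without it, subtracting a constant from $\ell$ would lower $M$ arbitrarily and leave $\epsilon_s$ unchanged. Throughout, we set
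\[
b=\Big(1-\frac1n\Big)\beta.
\]

\section{Smooth Lipschitz Loss}

We first bound the contribution of each iteration to the stability gap. We then add up these contributions for specific schedules.

\subsection{Uniform Stability Bound for Arbitrary Schedules}\label{sec:general}

\begin{theorem}\label{thm:sum}
Under Assumption~\ref{as:smooth}, the method \eqref{eq:update} satisfies
\begin{equation}\label{eq:sum}
\epsilon_s\leq\frac1n\sum_{t=1}^T\min\Big\{M,\;2L^2\alpha_t\prod_{p=t+1}^T(1+2\mu_p+b\alpha_p)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\z$ and datasets $\Sc,\Sc'$ that agree outside position $j$. All runs below use the same indices $i_1,\ldots,i_T$. For $0\leq t\leq T$, let $\y_t$ be the final output of the run on $\Sc$ with \emph{cutoff} $t$: in every step after step $t$, the gradient of the $j$th example is replaced by zero. Define $\y'_t$ from $\Sc'$ in the same way, and put
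\[
g_t=|\ell(\y_t;\z)-\ell(\y'_t;\z)|\in[0,M].
\]
Then $g_0=0$, and $g_T$ is the gap between the two unmodified runs. It suffices to bound the increments of $g_t$.

If $i_t\neq j$, the runs with cutoffs $t-1$ and $t$ are identical. If $i_t=j$, they agree before step $t$, are separated by at most $\alpha_tL$ in that step, and apply the same update maps afterwards. The gradient used in a step $p>t$ is $\beta_p$-Lipschitz, where $\beta_p=\beta\ind(i_p\neq j)$. By \eqref{eq:update}, if the last two iterates are each within $\delta$ of their counterparts before step $p$, then the last two are each within $(1+2\mu_p+\beta_p\alpha_p)\delta$ after it. Hence
\begin{equation}\label{eq:kick}
\|\y_t-\y_{t-1}\|\leq\alpha_tL\prod_{p=t+1}^T(1+2\mu_p+\beta_p\alpha_p),
\end{equation}
and likewise for $\|\y'_t-\y'_{t-1}\|$. Since the loss is $L$-Lipschitz,
\begin{equation}\label{eq:increment}
g_t-g_{t-1}\leq\ind(i_t=j)\min\Big\{M,\;2L^2\alpha_t\prod_{p=t+1}^T(1+2\mu_p+\beta_p\alpha_p)\Big\}.
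\end{equation}
The indicator and the $\beta_p$, $p>t$, are independent, with means $1/n$ and $b$. Take expectations, use $\E\min\{M,X\}\leq\min\{M,\E X\}$, and sum over $t$.
\end{proof}

The bound has a direct reading. Step $t$ draws the differing example with probability $1/n$. The cost of doing so is limited both by the range of the loss and by the growth of one perturbation.

\subsection{Generalization Analysis of SGDEM}\label{sec:sgdem}

We now deduce the main theorem. Let $E_1(x)=\int_x^\infty e^{-s}s^{-1}\ud s$ be the exponential integral.

\begin{theorem}[{\citealp[Section~3.2]{RK}}]\label{thm:main}
Let Assumption~\ref{as:smooth} hold, and let $\alpha_0>0$, $\mu_d\in(0,1]$, and $1\leq\tilde t\leq t_d\leq T$. With $\alpha_t=\alpha_0/t$ and $u=b\alpha_0$, SGDEM satisfies
\begin{equation}\label{eq:main}
\epsilon_s\leq\frac{\tilde tM}{n}+\frac{2\alpha_0L^2}{n}T^u\,\tilde h+\frac{2L^2}{\beta(n-1)}\Big(\frac{T}{\tilde t}\Big)^u,
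\end{equation}
where
\[
\tilde h=e^{2\mu_dt_d}\big(E_1(2\mu_d\tilde t)-E_1(2\mu_dt_d)\big)=\int_{\tilde t}^{t_d}\frac{e^{2\mu_d(t_d-x)}}{x}\ud x.
\]
\end{theorem}

\begin{proof}
Since $1+x\leq e^x$ and $\sum_{p=t+1}^T1/p\leq\ln(T/t)$, the $t$th summand in \eqref{eq:sum} is at most $\min\{M,f(t)\}$, where
\[
f(x)=\frac{2\alpha_0L^2}{x}\Big(\frac Tx\Big)^ue^{2\mu_d(t_d-x)_+}.
\]
This function decreases on $(0,\infty)$, so
\begin{equation}\label{eq:integral}
n\epsilon_s\leq\int_0^T\min\{M,f(x)\}\ud x\leq\tilde tM+\int_{\tilde t}^\infty f(x)\ud x.
\end{equation}
The integral over $[\tilde t,t_d]$ is at most $2\alpha_0L^2T^u\tilde h$, because $x^{-u}\leq1$ there. The integral over $[t_d,\infty)$ equals $(2L^2/b)(T/t_d)^u\leq(2L^2/b)(T/\tilde t)^u$. Divide by $n$ and use $nb=\beta(n-1)$.
\end{proof}

This completes the proof of the main theorem, for both the projected and the unprojected method. The burn-in time $\tilde t$ enters only as the point at which an integral is split. In particular, \eqref{eq:integral} holds for every real $\tilde t>0$, which makes the guarantee for multiple epochs immediate.

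\begin{corollary}\label{cor:epochs}
In the setting of Theorem~\ref{thm:main}, suppose that $t_d\leq CT^{u/(1+u)}+K$ for constants $C>0$ and $K\geq0$. Then
\[
\epsilon_s\leq\Big(CM+\frac{2L^2e^{2\mu_dK}}{\beta C^u}\Big)\frac{T^{u/(1+u)}}{n-1}.
\]
Thus $\epsilon_s\to0$ as $n\to\infty$ whenever $T=O(n^l)$ with $l<1+1/(\alpha_0\beta)$.
\end{corollary}

\begin{proof}
Take $\tilde t=CT^{u/(1+u)}$ in \eqref{eq:integral}, and use $(t_d-x)_+\leq K$ for $x\geq\tilde t$.
\end{proof}

For step-sizes that decay more slowly, only the function $f$ changes.

\begin{theorem}[{\citealp[Section~3.2]{RK}}]\label{thm:q}
In the setting of Theorem~\ref{thm:main}, take instead $\alpha_t=\alpha_0/t^q$ with $q\in[\frac12,1)$, and put $u_q=b\alpha_0/(1-q)$. Then
\[
\epsilon_s\leq\frac{\tilde tM}{n}+\frac{\alpha_0L^2\sqrt\pi}{n\sqrt{2\mu_d}\,(1-q)}\,e^{u_qT^{1-q}}\,\breve h+\frac{2L^2}{\beta(n-1)}\,e^{u_q(T^{1-q}-\tilde t^{\,1-q})},
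\]
where, with $\erf(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-s^2}\ud s$,
\[
\breve h=e^{2\mu_dt_d+u_q^2/(8\mu_d)}\Big[\erf\Big(\sqrt{2\mu_d}\Big(s+\frac{u_q}{4\mu_d}\Big)\Big)\Big]_{s=\tilde t^{\,1-q}}^{s=t_d^{1-q}}.
\]
\end{theorem}

\begin{proof}
Now $\sum_{p=t+1}^Tb\alpha_p\leq u_q(T^{1-q}-t^{1-q})$, so \eqref{eq:integral} holds with the decreasing function
\[
f(x)=2\alpha_0L^2x^{-q}\exp\big(u_q(T^{1-q}-x^{1-q})+2\mu_d(t_d-x)_+\big).
\]
Substitute $s=x^{1-q}$. The integral over $[t_d,\infty)$ equals $(2L^2/b)\exp(u_q(T^{1-q}-t_d^{1-q}))$, which gives the last term because $t_d\geq\tilde t$. On $[\tilde t,t_d]$ we have $x\geq s^2$, since $x\geq1$ and $q\geq\frac12$. The integral over this interval is therefore at most
\[
\frac{2\alpha_0L^2}{1-q}\,e^{u_qT^{1-q}}\int_{\tilde t^{\,1-q}}^{t_d^{1-q}}e^{2\mu_dt_d-2\mu_ds^2-u_qs}\ud s.
\]
Completing the square shows that the last integral equals $\sqrt\pi\,\breve h/(2\sqrt{2\mu_d})$.
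\end{proof}

\subsection{Generalization Analysis of SGDM}\label{sec:sgdm}

The bound \eqref{eq:main} grows exponentially with $t_d-\tilde t$. In the absence of projection, we can avoid this growth by sharpening \eqref{eq:kick}. Define
\[
c_T=1,\qquad c_{t-1}=1+\mu_tc_t\quad(2\leq t\leq T).
\]
Then $c_t\alpha_t$ is the total weight with which the gradient of step $t$ enters the output. For constant step-size and momentum, these are the weights in \citet{Yan}.

\begin{theorem}\label{thm:effective}
Let Assumption~\ref{as:smooth} hold with $\Omega=\R^d$. Then the method \eqref{eq:update} satisfies
\[
\epsilon_s\leq\frac1n\sum_{t=1}^T\min\Big\{M,\;2L^2c_t\alpha_t\prod_{p=t+1}^T(1+bc_p\alpha_p)\Big\}.
\]
\end{theorem}

\begin{proof}
Consider the runs with cutoffs $t$ and $t-1$ in the proof of Theorem~\ref{thm:sum}. Let $\eb_p$ be the difference of their $p$th iterates, and set
\[
\vb_p=\eb_p-\eb_{p-1},\qquad N_p=\|\eb_p\|+(c_p-1)\|\vb_p\|.
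\]
Since $\eb_{t-1}=0$, we have $N_t\leq c_t\alpha_tL$. For $p>t$, the unprojected update gives $\|\vb_p\|\leq\mu_p\|\vb_{p-1}\|+\beta_p\alpha_p\|\eb_{p-1}\|$. Using $c_p\mu_p=c_{p-1}-1$, we obtain
\[
N_p\leq\|\eb_{p-1}\|+c_p\|\vb_p\|\leq N_{p-1}+\beta_pc_p\alpha_p\|\eb_{p-1}\|\leq(1+\beta_pc_p\alpha_p)N_{p-1}.
\]
Hence $\|\y_t-\y_{t-1}\|=N_T\leq c_t\alpha_tL\prod_{p=t+1}^T(1+\beta_pc_p\alpha_p)$. Use this in place of \eqref{eq:kick}.
\end{proof}

This is exactly the bound \eqref{eq:sum} for SGD without momentum and with step-sizes $c_t\alpha_t$.

\begin{corollary}\label{cor:sgdm}
Let Assumption~\ref{as:smooth} hold with $\Omega=\R^d$. Let $\alpha_t=\alpha_0/t$, $\mu_d<1$, and $r=b\alpha_0/(1-\mu_d)$. For every $t_d$, including $t_d=T$, SGDEM satisfies
\[
\epsilon_s\leq\Big(M+\frac{2L^2}{\beta}\Big)\frac{T^{r/(1+r)}}{n-1}.
\]
Thus $\epsilon_s\to0$ as $n\to\infty$ whenever $T=O(n^l)$ with $l<1+(1-\mu_d)/(\alpha_0\beta)$.
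\end{corollary}

\begin{proof}
We have $c_t\leq1/(1-\mu_d)$, so $bc_t\alpha_t\leq r/t$. By Theorem~\ref{thm:effective}, inequality \eqref{eq:integral} holds with $f(x)=(2L^2/b)\,rT^rx^{-1-r}$. This gives $n\epsilon_s\leq\tilde tM+(2L^2/b)(T/\tilde t)^r$. Choose $\tilde t=T^{r/(1+r)}$.
\end{proof}

\begin{remark}
\citet[Section~3.1 and Appendix~A]{RK} give lower bounds of order $T/n$ for SGDM. Their proofs use either momentum equal to one, or step-sizes bounded below during a constant fraction of the iterations. Neither case falls under Corollary~\ref{cor:sgdm}. Their statement for time-decaying step-sizes needs such a restriction, since Corollary~\ref{cor:sgdm} rules out a lower bound of this order for $\alpha_t=\alpha_0/t$ and $\mu_d<1$ under its hypotheses.
\end{remark}

\section{Strongly Convex Loss}\label{sec:sc}

For strongly convex losses, we keep the recursion of \citet{RK}. Their auxiliary sequence can be replaced by a constant.

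\begin{assumption}[Strong convexity]\label{as:sc}
There is $\gamma>0$ such that $\ell(\cdot;\z)-\frac\gamma2\|\cdot\|^2$ is convex on $\Omega$ for every $\z$.
\end{assumption}

We use a standard fact about gradient steps \citep[Lemma~3.7 of the arXiv version]{Hardt}. If $\phi$ is $\beta$-smooth and $\gamma$-strongly convex and $0<\alpha\leq2/(\beta+\gamma)$, then $\w\mapsto\w-\alpha\nabla\phi(\w)$ is $(1-\rho)$-Lipschitz, where $\rho=\alpha\beta\gamma/(\beta+\gamma)\leq\frac12$.

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold. With constant step-size $0<\alpha\leq2/(\beta+\gamma)$ and constant momentum $0\leq\mu<\rho/2$, the method \eqref{eq:update} satisfies, for every $T$,
\[
\epsilon_s\leq\frac{2\alpha L^2}{n(\rho-2\mu)}.
\]
\end{theorem}

\begin{proof}
Run the method on neighboring datasets with the same indices, and let $\Delta_t=\E\|\w_t-\w'_t\|$. Exchanging the sampled example changes a gradient step by at most $2\alpha L$, and the sampled examples differ with probability at most $1/n$. Therefore
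\[
\Delta_t\leq(1-\rho+\mu)\Delta_{t-1}+\mu\Delta_{t-2}+\frac{2\alpha L}{n}.
\]
The constant $B=2\alpha L/(n(\rho-2\mu))$ satisfies this relation with equality. Since $\Delta_{-1}=\Delta_0=0$, induction gives $\Delta_T\leq B$, and so $\epsilon_s\leq LB$.
\end{proof}

Theorem~\ref{thm:sc} implies the bound of \citet[Section~4]{RK}, which has $\rho-3\mu$ in the denominator and requires $\mu<\rho/3$.

\section{Conclusions and Future Work}

We proved the stability theorem for SGDEM by restoring one example to the training run, one iteration at a time. The update rule enters this argument only through the growth of a single perturbation. The simplest estimate of that growth recovers the bounds of \citet{RK}, and a finer one gives a guarantee for multiple epochs of unprojected SGDM. The finer estimate uses the recursion for the velocity, which projection disrupts. We do not know whether Corollary~\ref{cor:sgdm} holds for the projected method.

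\appendix

\section{Sampling by a random permutation}\label{app:cyclic}

In a footnote, \citet{RK} also consider cycling through one uniformly random permutation of the data. Inequality \eqref{eq:increment} holds for every index sequence, so it applies here as well. The event $i_t=j$ still has probability $1/n$. On this event, $\beta_p=\beta\ind(p\not\equiv t\bmod n)$ is deterministic.

Let $\alpha(x)=\alpha_0/x^q$ with $q\in[\frac12,1]$, and cut $[t,T+1]$ at the points $t+n,t+2n,\ldots$. Each piece has the form $[s,s+m]$ with $1\leq m\leq n$. The average of a convex function over an interval with a fixed center is nondecreasing in the length of the interval. Hence
\[
\sum_{k=1}^{m-1}\alpha(s+k)\leq\int_{s+1/2}^{s+m-1/2}\alpha(x)\ud x\leq\Big(1-\frac1m\Big)\int_s^{s+m}\alpha(x)\ud x.
\]
Summing over the pieces gives
\[
\sum_{p=t+1}^T\beta_p\alpha_p\leq b\int_t^{T+1}\alpha(x)\ud x.
\]
The proofs of Theorems~\ref{thm:main} and~\ref{thm:q} therefore go through with $T+1$ in place of $T$ in the function $f$ and in the resulting bounds. They do not use the condition $t_d\leq T$. In the indexing of \citet{RK}, the iterate computed with step-size $\alpha_T$ is called $\w_{T+1}$. For the iterate that they call $\w_T$, the two bounds thus hold as stated under this sampling rule too.

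\end{document}
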